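# Finding All $\epsilon$-Good Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mason, Jain, Tripathy and Nowak posed the problem of returning all $\epsilon$-good arms of a bandit. We determine the cost of this objective in reinforcement learning, where there are exponentially many policies and the learner must also discover how to reach each state. In an episodic MDP with $S$ states, $A$ actions, horizon $H$ and values in $[0,1]$, the learner must return, with probability $1-\delta$, a set containing every $\epsilon$-good policy and none worse than $(\epsilon+\gamma)$-good. The minimax number of episodes is of order
$$\frac{SAH}{\gamma^2}\Big(\log\frac{SAH}{\delta}+S(\epsilon+\gamma)\Big).$$
Our bounds agree up to a universal constant when $\gamma\log(2H)\le\max\{\epsilon,1/S\}$, and up to one factor of $\log(2H)$ otherwise. Thus $\epsilon$ interpolates linearly between the cost of finding one good policy and the cost of reward-free exploration. Even at $\epsilon=0$, finding all good policies can be polynomially harder than finding one. If policies must be good from every state and a simulator is available, the dependence changes from $S\epsilon$ to $S\epsilon^2$.

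## 1 Introduction

We study how to find *all* near-optimal policies of an unknown Markov decision process (MDP). Write $V^\pi$ for the value of a policy and $V^*$ for the best value. The target is $\{\pi:V^\pi\ge V^*-\epsilon\}$ in the additive case and $\{\pi:V^\pi\ge(1-\epsilon)V^*\}$ in the multiplicative case. With one state and one step, and attention restricted to deterministic policies, this is the ALL-$\epsilon$ problem of Mason et al. [1].

**Why Ask for the Whole Set.** The case made in [1] is that an experiment often produces a shortlist, and the final choice uses criteria that the experiment did not measure. The same is true of sequential decisions. A treatment plan may be ruled out by side effects, cost or patient preference, none of which appears in the reward. A clinician then needs to know whether some other plan, proposed after the trial, is nearly optimal.

In a bandit with $n$ arms, finding all good arms costs only a factor $\log n$ more than finding one, in the worst case [1, 3]. An MDP has $A^{SH}$ deterministic policies, and the two nearest problems have very different costs. Up to logarithms, one $\gamma$-good policy costs $SAH/\gamma^2$ episodes, while learning enough to plan for every reward costs $S^2AH/\gamma^2$. We determine where the set of good policies lies between these two.

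### 1.1 Problem Statement and Notation

An MDP has $S$ states, $A\ge2$ actions and horizon $H$. Every episode starts from a fixed state $s_1$. We write $x=(h,s,a)$ for a step, state and action. Each triple belongs to a *cell* $z$, and there are $D$ cells.

- In the *non-stationary* model every triple is its own cell, so $D=SAH$.
- In the *stationary* model the cell of $(h,s,a)$ is $(s,a)$, so $D=SA$.

A visit to cell $z$ draws a reward in $[0,1]$ and a next state from an unknown joint law. The mean reward is $r_z$ and the next-state law is $P_z$. We regard functions of cells also as functions of triples, and write $P_xf=\sum_{s'}P_x(s')f(s')$.

Policies are Markov, and may be randomized and step-dependent. Let $V_h^\pi$ and $V_h^*$ be the usual value functions, and put
$$V^\pi=V_1^\pi(s_1),\qquad V^*=V_1^*(s_1),\qquad \Delta_\pi=V^*-V^\pi.$$
We assume $V_h^*(s)\le1$ for all $h,s$. This holds, for example, if every reward is at most $1/H$. To convert our additive bounds to values in $[0,H]$, replace $\epsilon,\gamma$ by $\epsilon/H,\gamma/H$.

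**Definition 1** ($\epsilon$-good policies). For $\epsilon\ge0$, let $G_\epsilon=\{\pi:\Delta_\pi\le\epsilon\}$ and $M_\epsilon=\{\pi:\Delta_\pi\le\epsilon V^*\}$.

**Definition 2** (ALL-$\epsilon$ problem). Fix a slack $\gamma>0$. An algorithm runs one policy per episode and observes the trajectory. It is $\delta$-PAC in the additive case if, on every instance, it stops after an almost surely finite number $\tau$ of episodes and returns a set $\widehat G$ such that $G_\epsilon\subset\widehat G\subset G_{\epsilon+\gamma}$ with probability at least $1-\delta$. The multiplicative case uses $M_\epsilon$ and $M_{\epsilon+\gamma}$, and assumes $V^*>0$.

**Notation:** Throughout, $\epsilon+\gamma\le1$, $0<\delta\le1/4$ and $\iota=\log(SAH/\delta)$. The constants $c_1,c_2,\dots$ are positive and universal, and $\lesssim$ hides only universal constants.

### 1.2 Contributions and Summary of Main Results

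We prove three results.

- A lower bound for the additive and multiplicative problems (Theorem 2.1).
- A polynomial-time algorithm, TREK, that evaluates all policies at once, with an error that is smaller for better policies (Theorems 3.1–3.3).
- Upper and lower bounds for policies that must be good from every state (Theorem 4.1).

**Lower Bound and Algorithm.** Consider the additive, non-stationary problem with $S\ge16$, $H\ge4\log_2S$ and $\epsilon+\gamma\le1/32$. Let $T^*$ be the smallest worst-case value of $\mathbb E[\tau]$ among $\delta$-PAC algorithms. Then
$$SAH\,\frac{\iota+S(\epsilon+\gamma)}{\gamma^2}\ \lesssim\ T^*\ \lesssim\ SAH\left(\frac{\iota+S\epsilon}{\gamma^2}+\frac{(S+\iota)\log(2H)}{\gamma}\right).\tag{1}$$
The two sides agree up to a universal constant if $\gamma\log(2H)\le\max\{\epsilon,1/S\}$. Their ratio is always $O(\log 2H)$. We do not know whether this factor is needed in the remaining range. Ignoring logarithms, the regimes are as follows.

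| Task | Episodes |
|---|---|
| One $\gamma$-good policy [6, 7] | $SAH/\gamma^2$ |
| ALL-$\epsilon$ with $\epsilon,\gamma\le1/S$ | $SAH/\gamma^2$ |
| ALL-$\epsilon$ with $\gamma\ge\max\{\epsilon,1/S\}$ | $S^2AH/\gamma$ |
| ALL-$\epsilon$ with $\epsilon\ge\max\{\gamma,1/S\}$ | $S^2AH\epsilon/\gamma^2$ |
| Reward-free exploration [9, 12] | $S^2AH/\gamma^2$ |

The term $S(\epsilon+\gamma)$ in (1) does not involve $\delta$, so it is a *moderate confidence* term in the sense of [1]. It is present even at $\epsilon=0$. In particular, any elimination method that retains all optimal policies and discards all policies worse than $\gamma$-good needs order $S^2AH/\gamma$ episodes.

### 1.3 Connections to prior art

**Sets of good decisions.** The bandit problem and its slack $\gamma$ are from [1]. Al Marjani et al. [2] found its exact complexity as $\delta\to0$. Set-valued policies [4, 5] offer several actions in each state, and so describe a product subset of the good policies. We know of no earlier minimax analysis for recovering the full set.

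**One policy, or every reward.** In the non-stationary model, one $\gamma$-good policy costs $\widetilde\Theta(SAH/\gamma^2)$ episodes [6, 7]. Reward-free exploration [8] costs $\widetilde\Theta(DS/\gamma^2)$ in both models [8, 9, 10, 12]. The method of [9] evaluates all policies, and so solves ALL-$\epsilon$ for known rewards in $\widetilde O(S^2AH/\gamma^2)$ episodes. This is the best earlier guarantee that we know of, and (1) improves it by a factor of up to $S$. Methods for a short list of rewards [11, 12, 13] avoid the extra $S$ in their leading term, but return one policy per reward.

**Uniform policy evaluation.** The closest work is local uniform offline evaluation [14, 15], which assumes that well-covering data are given. In our normalization, Yin and Wang [15] evaluate at the single-policy rate all policies that are within $1/\sqrt{HS}$ of the empirical optimum from every state. They also show that model-based evaluation of all policies loses a factor $S$. Theorem 4.1 gives the single-policy rate within radius $1/\sqrt S$ of the optimum, and determines the cost beyond that radius.

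**Techniques.** We borrow several ideas.

- Random termination at poorly known cells is the soft truncation of [10], and the $1/N$ bonus is from [9]. Rerunning exploration policies for fresh data appears in [8, 11, 12].
- Hellinger distance is combined with second moments in [16, 17].
- Our halving argument is modeled on Khachiyan's analysis of optimal design [18].
- Splitting the error into a linear term and a nonnegative remainder parallels an argument in stochastic convex optimization [19].
- Our hard instances use the waiting state and tree of [6], and perturb next-state laws as in [8].

## 2 Lower Bound

**Theorem 2.1** (additive and multiplicative lower bounds). *In either model, let $S\ge16$, $H\ge4\log_2S$ and $v\in(0,1/4]$. If $\epsilon+\gamma\le v/8$, every $\delta$-PAC additive algorithm has an instance with $V^*=v$ on which*
$$\mathbb E[\tau]\ge c_1D\,\frac{v\log(D/\delta)+S(\epsilon+\gamma)}{\gamma^2}.$$
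*If $\epsilon+\gamma\le1/8$, every $\delta$-PAC multiplicative algorithm has an instance with $V^*=v$ on which*
$$\mathbb E[\tau]\ge \frac{c_1D}{v}\cdot\frac{\log(D/\delta)+S(\epsilon+\gamma)}{\gamma^2}.$$
*Both bounds hold even if the rewards are known and at most $1/H$, and only deterministic policies must be classified.*

The first term is the cost of classifying about $D$ bandit arms placed inside the MDP. The second arises on instances where an optimal policy is known before any data are collected. There, each arm leads with probability of order $\epsilon+\gamma$ to one of about $S$ states in which a mistake can be made. A good policy may spend $\epsilon$ on mistakes. Deciding which combinations of mistakes are affordable requires learning the next-state law of every arm. The proof is in Appendix B.

## 3 An Exploration Algorithm for ALL-$\epsilon$

Algorithm 1 is called TREK (**T**runcate, **R**efine, and **E**valuate the **K**illed model). Given a kernel $Q$, rates $\kappa_z\in[0,1]$ and a cost $c$ on triples, define
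$$J^\pi_{Q,\kappa}(c)=\mathbb E^\pi_Q\Big[\sum_{h=1}^Hc(x_h)\prod_{l<h}\big(1-\kappa(x_l)\big)\Big].$$
This is the expected total cost if the episode is killed with probability $\kappa(x_h)$ just after paying $c(x_h)$. Backward induction evaluates it and maximizes it over $\pi$. Killing is used only in computation, and real episodes run for all $H$ steps.

TREK has three stages. The first maximizes the chance of being killed, with rates that fall as data accumulate. The second freezes the rates and improves coverage of the killed MDP. The third reruns the same policies to obtain independent data.

> **Algorithm 1: TREK**
>
> **Input:** an integer $K\ge1$ and $\delta$. Set $L=\log(16DKH/\delta)$ and $m=1280(S+L)$.
>
> 1. For $k=1,\dots,2K$:
>    - Let $N_z^k$ be the number of stored transitions from cell $z$, and $\widehat P_z^k$ their empirical next-state law.
>    - Set $u_z^k=m/\max\{m,N_z^k\}$ and $\kappa^k=u^{\min\{k,K+1\}}$.
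>    - Run a policy $\pi_k$ that maximizes $J^\pi_{\widehat P^k,\kappa^k}(u^k)$.
>    - Store the first $\lceil1/u_z^k\rceil$ transitions of this episode from each cell $z$, or all of them if there are fewer.
> 2. Set $\kappa=u^{K+1}$ and $N=N^{2K+1}$. Run $\pi_1,\dots,\pi_{2K}$ once more.
> 3. For each $z$ with $\kappa_z<1$, compute empirical estimates $\widetilde r_z,\widetilde P_z$ from the first $\lceil N_z/5\rceil$ transitions collected in step 2.
> 4. **Return** the estimator $\widehat V^\pi=J^\pi_{\widetilde P,\kappa}\big((1-\kappa)\widetilde r\big)$ and $\widehat V^*=\max_\pi\widehat V^\pi$.
>
> Any estimate left undefined, including for lack of data, is set arbitrarily.

### 3.1 Theoretical guarantees

**Theorem 3.1** (All policies at once). *TREK uses $4K$ episodes. With probability at least $1-\delta$, every policy $\pi$ satisfies*
$$|\widehat V^\pi-V^\pi|\le c_2\sqrt{\frac{D(V^*\iota+S\Delta_\pi)}{K}}+c_2\frac{D(S+\iota+\log K)\log(2H)}{K}.\tag{2}$$

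In the leading term, $S$ is multiplied by the suboptimality of the policy being evaluated. The reason is that $\Delta_\pi$ is the mean of a sum of nonnegative action gaps, and this sum has second moment at most $2\Delta_\pi$. An error of $DS/K$ in the squared Hellinger distance between trajectory laws therefore moves the mean by about $\sqrt{\Delta_\pi DS/K}$. The rest of the error involves only the optimal value function, which is common to all policies.

Given $K$, the sampling rule uses neither the rewards nor $\epsilon$. The tolerance can therefore be chosen after the data are collected.

**Theorem 3.2** (Additive Case). *Run TREK with*
$$K=\left\lceil c_3D\left(\frac{\iota+S\epsilon}{\gamma^2}+\frac{(S+\iota)\log(2H)}{\gamma}\right)\right\rceil$$
*and return $\widehat G=\{\pi:\widehat V^\pi\ge\widehat V^*-\epsilon-\gamma/2\}$. This algorithm is $\delta$-PAC.*

The set is represented by the estimated model, and testing membership takes one policy evaluation. Theorem 3.2 and Theorem 2.1 with $v=1/4$ give (1). The same comparison holds in the stationary model with $D=SA$, except that the lower bound has $\log(SA/\delta)$ in place of $\iota$.

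**Theorem 3.3** (Multiplicative Case). *There is a $\delta$-PAC algorithm that is not given $V^*$ and, with probability at least $1-\delta$, uses at most*
$$\frac{c_4D}{V^*}\left(\frac{\iota+S\epsilon}{\gamma^2}+\frac{(S+\iota+\log(1/V^*))\log(2H)}{\gamma}\right)$$
*episodes. If $V^*$ is given, the same bound on the number of episodes holds surely.*

The proofs are in Appendix A.

## 4 A Different Complexity for Policies That Are Good from Every State

A policy in $G_\epsilon$ may make a large mistake on an event of probability $\epsilon$. One can forbid this by using
$$\bar\Delta_\pi=\max_{h,s}\big(V_h^*(s)-V_h^\pi(s)\big)$$
in place of $\Delta_\pi$ in the additive definitions. We call this the *every-state* problem. Some states may be unreachable, so the learner is given a simulator, and $\tau$ now counts queries for single transitions. We use the stationary model, as in [15].

**Theorem 4.1.** *(a) Draw $N\ge c_5H(S+\iota)$ transitions from each state-action pair, and let $\widehat V_h^\pi$ be the values in the empirical MDP. With probability at least $1-\delta$, every policy satisfies*
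$$\max_{h,s}|\widehat V_h^\pi(s)-V_h^\pi(s)|\le c_6\sqrt{\frac{H(\iota+S\bar\Delta_\pi^2)}{N}}.$$
*Consequently, $c_7SAH(\iota+S(\epsilon+\gamma)^2)/\gamma^2$ queries suffice for the every-state problem.*

*(b) If $S,H\ge16$ and $128\gamma\le\epsilon\le1/32$, every $\delta$-PAC algorithm for this problem has an instance, with known rewards at most $1/H$, on which*
$$\mathbb E[\tau]\ge c_8SAH\,\frac{\log(SA/\delta)+S\epsilon^2}{\gamma^2}.$$

In the range of (b), the bounds differ only by constants and by the $H$ inside $\iota$. Up to logarithms, the moderate confidence term takes over at $\epsilon=1/S$ when quality is measured from the initial state, and at $\epsilon=1/\sqrt S$ when it is measured from every state. The proof is in Appendix C.

## 5 Broader Impacts

A description of all good policies lets a decision maker add constraints after an experiment without repeating it. Our bounds quantify what this freedom costs. They are worst-case statements about tabular models, with unoptimized constants, and we report no experiments. Membership in $\widehat G$ concerns expected reward only and does not exclude rare, severe mistakes.

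## A Analysis of TREK

### A.1 Comparing two killed models

For distributions $p,q$ on a finite set, let $\rho(p,q)=1-\sum_i\sqrt{p_iq_i}$ be the squared Hellinger distance.

The killed chain starts from $(1,s_1)$ by default, but may be started from any $(h,s)$. We write $J(c\mid x)$ for the expected cost when its first triple is $x$. For functions $f_1,\dots,f_{H+1}$ on states with $f_{H+1}=0$, telescoping gives
$$J^\pi_{Q,\kappa}\big(f_h(s)-(1-\kappa_x)Q_xf_{h+1}\big)=f_1(s_1),\tag{3}$$
where the argument is a function of $x=(h,s,a)$. From any other start, the right side is $f$ evaluated at the starting step and state.

**Lemma A.1.** *Fix $\pi$, $\kappa$, kernels $P,Q$ and a starting point. Write $J=J^\pi_{P,\kappa}$ and $J'=J^\pi_{Q,\kappa}$. Let $u\ge0$ be a function of cells with $u\le\kappa$ everywhere or $u\le1/H$ everywhere. Suppose that*
$$(1-\kappa_z)\,\rho(P_z,Q_z)\le u_z/256\quad\text{for all }z.$$
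*Then:*

*(a) $J(u)/2\le J'(u)\le2J(u)$.*

*(b) If $c\ge0$ and $J(c\mid x)\le1$ for all $x$, then $\big|\sqrt{J'(c)}-\sqrt{J(c)}\big|\le\sqrt{J(u)}$.*

*Proof.* The expected total of $\kappa$ is the probability of being killed. Hence the expected total of $u$ is at most $1$, under either kernel and from every start.

**Step 1: Distance between path laws.** Let $p,q$ be the laws of the killed path under $P,Q$, and put $\mathsf h^2=\rho(p,q)$. Arrange the paths in a tree whose internal nodes are sequences $y$ of triples. Give each node the weight $\sqrt{p(y)q(y)}$, where $p(y),q(y)$ are the probabilities of reaching it.

The first level has total weight $1$, and the leaves have total weight $1-\mathsf h^2$. If $y$ ends in cell $z(y)=z$, its children together have $\kappa_z+(1-\kappa_z)(1-\rho(P_z,Q_z))$ times its weight. Summing the losses and applying Cauchy–Schwarz,
$$\mathsf h^2\le\frac1{256}\sum_y\sqrt{p(y)q(y)}\,u_{z(y)}\le\frac{\sqrt{J(u)J'(u)}}{256}\le\frac1{256}.\tag{4}$$

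**Step 2: Second moments.** Let $c$ be as in (b). Put $B=\max_xJ(c\mid x)\le1$ and $B'=\max_xJ'(c\mid x)$. Let $Z_h$ be the cost paid at step $h$, which is zero after killing, and let $Z=\sum_hZ_h$.

Since $Z^2\le2\sum_hZ_h\sum_{l\ge h}Z_l$, the Markov property gives $\mathbb E_pZ^2\le2BJ(c)$ and $\mathbb E_qZ^2\le2B'J'(c)$. Writing $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and applying Cauchy–Schwarz,
$$|J(c)-J'(c)|\le2\mathsf h\sqrt{\mathbb E_pZ^2+\mathbb E_qZ^2}\le2\mathsf h\sqrt{2BJ(c)+2B'J'(c)}.\tag{5}$$

**Step 3: Conclusion.** Both (4) and (5) hold when the chain starts from a triple. At a triple attaining $B'$, they give
$$B'\le1+\tfrac18\sqrt{2+2B'^2}\le1+(1+B')/3,$$
so $B'\le2$. From the original start, (5) now gives $|J(c)-J'(c)|\le4\mathsf h(\sqrt{J(c)}+\sqrt{J'(c)})$. By (4),
$$\big|\sqrt{J(c)}-\sqrt{J'(c)}\big|\le\tfrac14\max\big\{\sqrt{J(u)},\sqrt{J'(u)}\big\}.$$
Taking $c=u$ shows that $J(u)$ and $J'(u)$ are within a factor $16/9$, which proves (a). Substituting this into the right side proves (b). $\square$

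### A.2 Proof of Theorem 3.1

For $k\le2K+1$ define
$$\eta_k=\max_\pi J^\pi_{P,\kappa^k}(u^k)>0.$$
For $k\le K+1$, the quantity being maximized equals $\mathbb E_P^\pi[1-\prod_h(1-u^k(x_h))]$. For $k\ge K+1$, the rates $\kappa^k$ are constant. Since $u^k$ is nonincreasing in $k$, so is $\eta_k$. Let $X_z^k=N_z^{k+1}-N_z^k$.

#### Step 0: The chosen policy is nearly the most uncertain

The decision to store a transition is made before its outcome is seen. We may therefore regard the stored transitions of each cell as read from an i.i.d. list.

Let $\mathcal E_0$ be the event that, for all $z$ and $1\le n\le2KH$, the empirical law of the first $n$ entries is within $(S+L)/n$ of $P_z$ in the distance $\rho$. By Lemma D.1, $\mathbb P(\mathcal E_0^c)\le2DKHe^{-L}$.

If $\kappa_z^k<1$, then $u_z^k=m/N_z^k$. So on $\mathcal E_0$, Lemma A.1 applies to $(P,\widehat P^k,\kappa^k,u^k)$ for every policy. Using part (a) twice,
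$$J^{\pi_k}_{P,\kappa^k}(u^k)\ge\eta_k/4.\tag{6}$$

#### Step 1: The time needed to halve $\eta_k$

Call episodes $1,\dots,K$ the first stage, and set $\Gamma=16H$ there. Call episodes $K+1,\dots,2K$ the second stage, and set $\Gamma=16$ there.

Fix an episode $i$. For $k\ge i$ in the same stage, call cell $z$ *open* if $u_z^k>u_z^i/\Gamma$. Let $o^k$ equal $u^k$ on open cells and zero elsewhere. Along the trajectory of episode $k$, define
$$Y_k=\sum_ho^k(x_h)\prod_{l<h}\big(1-\kappa^k(x_l)\big).$$
Since $o^k\le\kappa^k$, we have $Y_k\in[0,1]$. Its mean given the past is $\bar Y_k=J^{\pi_k}_{P,\kappa^k}(o^k)$.

Let $\mathcal E_1$ be the event that $\sum_{k=i}^j\bar Y_k\le2\sum_{k=i}^jY_k+2L$ for all $i\le j$ in a common stage. Lemma D.2, applied once for each $i$, gives $\mathbb P(\mathcal E_1^c)\le2Ke^{-L}$.

**Claim 1:** On $\mathcal E_0\cap\mathcal E_1$, if $i\le j$ lie in one stage and $\eta_j\ge\eta_i/2$, then
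$$(j-i+1)\eta_i\le144\,mD\log(4\Gamma).$$

**Proof.** We first bound $\bar Y_k$ from below for $i\le k\le j$. By definition, $u^k-o^k\le u^i/\Gamma$. In the second stage $J^{\pi_k}_{P,\kappa^k}(u^i)\le\eta_i$, because $\kappa^k=\kappa^i$. In the first stage,
$$J^{\pi_k}_{P,\kappa^k}(u^i)\le H\,\mathbb E_P^{\pi_k}\big[\max_hu^i(x_h)\big]\le H\,\mathbb E_P^{\pi_k}\Big[1-\prod_h(1-u^i(x_h))\Big]\le H\eta_i.$$
In both cases, (6) gives $\bar Y_k\ge\eta_i/8-\eta_i/16=\eta_i/16$.

Next, $Y_k\le\sum_zo_z^kX_z^k$. Indeed, if an open cell reaches its storage limit, the right side is at least $1$. Otherwise every visit to an open cell is stored.

Fix $z$ and put $a_k=m+N_z^k$. Then $u_z^k\le2m/a_k$ and $X_z^k\le2/u_z^k\le a_k$. Since $y\le2\log(1+y)$ on $[0,1]$,
$$u_z^kX_z^k\le4m\log(a_{k+1}/a_k).$$
The episodes of $[i,j]$ at which $z$ is open form an initial segment. At the last of them, $a_{k+1}\le2a_k\le4\max\{m,N_z^k\}\le4\Gamma a_i$. Telescoping and summing over cells gives $\sum_{k=i}^jY_k\le4mD\log(4\Gamma)$. On $\mathcal E_1$, therefore,
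$$(j-i+1)\eta_i/16\le8mD\log(4\Gamma)+2L\le9mD\log(4\Gamma).\qquad\square$$

**Claim 2:** On $\mathcal E_0\cap\mathcal E_1$,
$$\eta_{K+1}\le\frac{288\,mD\log(64H)}{K},\qquad\eta_{2K+1}\le\frac{1200\,mD}{K}.\tag{7}$$

**Proof.** Split a stage into consecutive blocks. A block starting at $i$ ends at the last $j$ in the stage with $\eta_j\ge\eta_i/2$. The starting values at least halve from block to block. The last is at least $\eta_{\rm end}$, the value just after the stage. Summing Claim 1 gives $K\le288\,mD\log(4\Gamma)/\eta_{\rm end}$. Finally, $288\log64<1200$. $\square$

#### Step 2: The rerun supplies enough data

**Claim 3:** Outside an event of probability $4DKHe^{-L}$, every cell with $N_z>m$ is visited at least $N_z/5$ times in the rerun.

**Proof.** Fix $z$ and an integer $n\in(m,2KH]$. Let $W_k=X_z^k\mathbf 1\{N_z^k<n\}$, and let $\mu_k$ be its mean given the past. Define $W_k'$ in the same way from the rerun of $\pi_k$, with the same storage limit and the same indicator.

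Both variables lie in $[0,b]$ for $b=2n/m$. Given the first $2K$ episodes, the $W_k'$ are independent with means $\mu_k$. By Lemma D.2, with probability at least $1-2e^{-L}$,
$$\sum_kW_k\le2\sum_k\mu_k+bL\le4\sum_kW_k'+5bL\le4\sum_kW_k'+\frac n{128}.$$
Take a union bound over $z$ and $n$. For $n=N_z$ the left side equals $n$, so $\sum_kW_k'\ge N_z/5$. $\square$

The failure probabilities so far total at most $8DKHe^{-L}=\delta/2$.

#### Step 3: Splitting the error

Condition on the first $2K$ episodes, so that $\kappa$ and $N$ are fixed. Let the rerun read its transitions from new i.i.d. lists. For $\kappa_z<1$, define $\widetilde r_z,\widetilde P_z$ from the first $\lceil N_z/5\rceil$ entries, whether or not all are read. Such cells have $N_z>m$, so these are the algorithm's estimates whenever the conclusion of Claim 3 holds.

Let $U$ be the optimal value function of the true killed MDP. That is, $U_{H+1}=0$ and
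$$U_h(s)=\max_a\,(1-\kappa_x)(r_x+P_xU_{h+1}),\qquad x=(h,s,a).$$
Then $0\le U_h\le V_h^*\le1$, and $U$ does not depend on the new lists. With $(R,s')$ a transition from $x$, define
$$\begin{aligned}
g(x)&=U_h(s)-(1-\kappa_x)(r_x+P_xU_{h+1})\ \ge0,\\
\xi(x)&=(1-\kappa_x)\big(\widetilde r_x-r_x+(\widetilde P_x-P_x)U_{h+1}\big),\\
\sigma^2(x)&=(1-\kappa_x)^2\operatorname{Var}\big(R+U_{h+1}(s')\big).
\end{aligned}$$
For a policy $\pi$, write $J=J^\pi_{P,\kappa}$, $\widetilde J=J^\pi_{\widetilde P,\kappa}$ and $U^\pi=J((1-\kappa)r)$. Identity (3) with $f=U$ gives $J(g)=U_1(s_1)-U^\pi$ and $\widetilde J(g-\xi)=U_1(s_1)-\widehat V^\pi$. Subtracting,
$$\widehat V^\pi-U^\pi=\widetilde J(\xi)+\big(J(g)-\widetilde J(g)\big).\tag{8}$$

**Claim 4:** We have $0\le V^\pi-U^\pi\le\eta_{K+1}$, and hence $J(g)\le\Delta_\pi+\eta_{K+1}$.

**Proof.** Let $Q^\pi(x)=r_x+P_xV_{h+1}^\pi\in[0,1]$. Apply (3) with $f_h=V_h^\pi$, and use that $V_h^\pi(s)$ is the average of $Q^\pi(h,s,\cdot)$ under $\pi$. This gives $V^\pi=U^\pi+J(\kappa Q^\pi)$. Finally, $J(\kappa)\le\eta_{K+1}$. $\square$

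**Claim 5:** For all $x$, $J(g\mid x)\le1$ and $J(\sigma^2\mid x)\le3$. Moreover, $J(\sigma^2)\le3V^*$.

**Proof.** By (3), the expected total of $(1-\kappa)r+g$ is the value of $U$ at the start. This gives the first bound. Next, $(R+U_{h+1}(s'))^2\le U_{h+1}(s')^2+3R$ and $(U_h(s)-g(x))^2\ge U_h(s)^2-2g(x)$. Hence
$$\sigma^2(x)\le\big[(1-\kappa_x)P_x(U_{h+1}^2)-U_h(s)^2\big]+3(1-\kappa_x)r_x+2g(x).$$
By (3) with $f=U^2$, the bracket has nonpositive expected total. The other terms total at most three times the value of $U$ at the start. $\square$

#### Step 4: Controlling the two terms

Let $t=\log(8SAH/\delta)$, so that $t\le L$ and $t\le2\iota$. Set $\psi_z=1/N_z$ if $\kappa_z<1$, and $\psi_z=0$ otherwise.

Apply Lemma D.1 to each cell with $\kappa_z<1$. Apply Bernstein's inequality, for variables in $[0,2]$, to each triple in such a cell. With probability at least $1-3SAHe^{-t}\ge1-\delta/2$,
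$$(1-\kappa_z)\rho(P_z,\widetilde P_z)\le5(S+t)\psi_z,\qquad|\xi(x)|\le\sqrt{10t\,\sigma^2(x)\psi_x}+7t\psi_x\tag{9}$$
for all $z$ and $x$. This event does not depend on $\pi$. Assume it and all the preceding events.

Put $u'=1280(S+t)\psi$. Then $u'\le m\psi\le u^{2K+1}\le\kappa$. By (9), Lemma A.1 applies to $(P,\widetilde P,\kappa,u')$. Write $\beta=D(S+\iota)/K$. By (7) and Lemma A.1(a),
$$J(\psi)\le\frac{\eta_{2K+1}}m\lesssim\frac DK,\qquad\widetilde J(\psi)\le2J(\psi)\lesssim\frac DK,\qquad J(u')\lesssim\beta.$$
The factor $m$ cancels here, which keeps $\log K$ out of the leading term.

By Claim 5, Lemma A.1(b) applies to $c=\sigma^2/3$, and gives $\widetilde J(\sigma^2)\lesssim V^*+\beta$. By (9) and Cauchy–Schwarz,
$$|\widetilde J(\xi)|\le\sqrt{10t\,\widetilde J(\sigma^2)\widetilde J(\psi)}+7t\widetilde J(\psi)\lesssim\sqrt{DV^*\iota/K}+\beta.\tag{10}$$
Lemma A.1(b) also applies to $c=g$. With Claim 4,
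$$|J(g)-\widetilde J(g)|\le2\sqrt{J(g)J(u')}+J(u')\lesssim\sqrt{\Delta_\pi\beta}+\eta_{K+1}+\beta.\tag{11}$$

#### Step 5: Combining the bounds

Combine (8), (10), (11) and Claim 4. Since $\Delta_\pi\le V^*$, we have $\Delta_\pi\beta\le D(S\Delta_\pi+V^*\iota)/K$. Since $m\lesssim S+\iota+\log K$, (7) bounds $\eta_{K+1}+\beta$ by a constant times the last term of (2). This proves (2) for all $\pi$ on one event of probability at least $1-\delta$. $\square$

### A.3 Proofs of Theorems 3.2 and 3.3

#### Step 0: A sufficient budget

**Claim:** Let $V^*\le v\le1$, $\epsilon'\ge0$ and $0<\gamma'\le v$. Suppose that (2) holds and that, for a large enough universal $C$,
$$K\ge CD\left(\frac{v\iota+S\epsilon'}{\gamma'^2}+\frac{(S+\iota+\log(1/v))\log(2H)}{\gamma'}\right).\tag{12}$$
Then every policy satisfies
$$|\widehat V^\pi-V^\pi|\le\frac{\gamma'}8\max\Big\{1,\frac{\Delta_\pi}{\epsilon'+\gamma'}\Big\}.\tag{13}$$

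**Proof.** The first term of (2) is at most the maximum in (13) times $c_2\sqrt{D(v\iota+S(\epsilon'+\gamma'))/K}$. By (12), this factor is at most $\gamma'/16$.

The second term is at most $\gamma'/16$ if $K\ge a(S+\iota+\log K)$, where $a=16c_2D\log(2H)/\gamma'$. Since $a\log K\le K/2+a\log(2a)$, it suffices that $K\ge2a(S+\iota+\log(2a))$. Now $\log(2a)\lesssim\iota+\log(1/v)+v/\gamma'$ and $\log(2H)\le\iota$, so (12) suffices. $\square$

#### Step 1: The additive case

Take $v=1$, $\epsilon'=\epsilon$ and $\gamma'=\gamma$. The upper bound on $\widehat V^\pi$ given by (13) decreases in $\Delta_\pi$. We obtain three facts:

- $|\widehat V^*-V^*|\le\gamma'/8$.
- If $\Delta_\pi\le\epsilon'$, then $\widehat V^\pi\ge V^*-\epsilon'-\gamma'/8$.
- If $\Delta_\pi>\epsilon'+\gamma'$, then $\widehat V^\pi<V^*-\epsilon'-7\gamma'/8$.

Any threshold within $\gamma'/8$ of $V^*-\epsilon'-\gamma'/2$ separates the last two cases. This proves Theorem 3.2.

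#### Step 2: The multiplicative case

Take $v=V^*$, $\epsilon'=\epsilon V^*$ and $\gamma'=\gamma V^*$. Under (12), the threshold $(1-\epsilon-\gamma/2)\widehat V^*$ is within $\gamma'/8$ of $V^*-\epsilon'-\gamma'/2$, so it gives a correct set. The right side of (12) has the form stated in Theorem 3.3 and decreases in $V^*$. This settles the case of known $V^*$. Otherwise it suffices to find a number in $[V^*/3,V^*]$.

For $j=1,2,\dots$, run TREK with $K=2^j$ and failure probability $\delta/2^{j+1}$. By (2), $\Delta_\pi\le V^*$ and the AM–GM inequality, with probability at least $1-\delta/2$ all runs satisfy
$$|\widehat V^*-V^*|\le V^*/4+\beta_j,\qquad\beta_j=C'D(S+\iota+j)\log(2H)/2^j,$$
where $C'$ is universal. Stop at the first $j$ with $\widehat V^*\ge4\beta_j$.

On this event, $\frac35\widehat V^*\in[\frac9{25}V^*,V^*]$ at stopping. Stopping occurs once $\beta_j\le3V^*/20$, so these runs use $O(D(S+\iota+\log(1/V^*))\log(2H)/V^*)$ episodes. They also stop almost surely, since the chance that run $j$ fails to stop tends to zero.

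Finally, run TREK afresh with failure probability $\delta/2$, using $\min\{1,\frac35\widehat V^*\}$ in place of $V^*$ to set the budget. $\square$

## B Proof of the lower bound, Theorem 2.1

We prove the additive bound. All instances below have $V^*=v$, so the multiplicative bound follows by replacing $\epsilon,\gamma$ with $\epsilon v,\gamma v$.

#### Step 0: The common structure

Let $\ell$ be the largest power of two that is at most $S/8$, and let $d=\log_2\ell$. We use the following $4\ell+3\le S$ states:

- the initial state;
- a binary tree with $\ell$ leaves;
- *decision* states $(j,\zeta)\in[\ell]\times\{\pm1\}$;
- three states called *win*, *goal* and *dead*.

Unused states are absorbing and unreachable. Set $H_0=\lfloor H/4\rfloor$ in the non-stationary model and $H_0=1$ in the stationary model.

Before step $H_0$, action 1 stays at the initial state. Every other move from that state enters the root. At an internal node, action 1 goes left and the others go right. Win leads to goal. At a decision state, action 1 leads to goal and the others lead to dead. Goal and dead are absorbing.

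An *arm* consists of a step $h_0\le H_0$ at which to leave the initial state, a leaf, and an action at that leaf. Distinct arms use distinct cells. There are $n=H_0\ell A\ge\max\{4,D/128\}$ arms, and each episode pulls exactly one. An arm leads to win, dead or a decision state, and these are the only unknown transitions. Leaf cells that are not arms lead to dead.

Only goal gives reward. It pays $1/H$ at each step $h\ge H_0+d+3$. In the stationary model it pays at every step, but cannot be reached earlier. Since $H_0+d+3\le H/2$, every episode that reaches goal earns the same total $w\in[1/2,1]$. Put $\lambda=v/w\le1/2$.

#### Step 1: The term $v\log(D/\delta)$

For $\theta\in\{0,1\}^{n-1}$, let arm $i<n$ lead to win with probability $(v-\epsilon-2\gamma\theta_i)/w$. Let arm $n$ lead to win with probability $\lambda$. All other outcomes are dead.

Then $V^*=v$, and a deterministic policy that pulls arm $i<n$ has suboptimality $\epsilon+2\gamma\theta_i$. A correct $\widehat G$ therefore determines $\theta$.

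The winning probabilities lie in $[3v/4,1/2]$. Bounding relative entropy by the $\chi^2$ divergence, the two laws of an arm have relative entropy at most $(2\gamma/w)^2/(3v/8)\le43\gamma^2/v$. By Lemma D.3(a),
$$\max_\theta\mathbb E_\theta[\tau]\ge\frac{(n-1)v\log((n-1)/\delta)}{172\gamma^2}\gtrsim\frac{Dv\log(D/\delta)}{\gamma^2}.$$

#### Step 2: The term $S(\epsilon+\gamma)$

Put $q=(2\epsilon+8\gamma)/w\le\lambda$ and $\alpha=8\gamma/(2\epsilon+8\gamma)\le1$. For $\theta\in\{\pm1\}^{n\times\ell}$, let arm $i$ lead

- to $(j,\zeta)$ with probability $q(1+\alpha\zeta\theta_{ij})/(2\ell)$;
- to win with probability $\lambda-q$;
- to dead with probability $1-\lambda$.

Again $V^*=v$. For $\phi\in\{\pm1\}^\ell$, let $\pi_{i,\phi}$ be a deterministic policy that pulls arm $i$ and moves to dead from exactly the decision states $(j,-\phi_j)$. With $\operatorname{dist}$ denoting Hamming distance,
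$$\Delta_{\pi_{i,\phi}}=\frac{wq}{2\ell}\sum_j(1-\alpha\phi_j\theta_{ij})=\epsilon+\frac{8\gamma}{\ell}\operatorname{dist}(\phi,\theta_i).$$
A correct $\widehat G$ contains $\pi_{i,\theta_i}$, and contains $\pi_{i,\phi}$ only if $\operatorname{dist}(\phi,\theta_i)\le\ell/8$. Choosing one accepted $\phi$ for each arm recovers $\theta$ to within distance $n\ell/8$.

Take as reference the arm laws with $\alpha=0$. The relative entropy of each arm to its reference is at most its $\chi^2$ divergence, which is $q\alpha^2\le64\gamma^2/(\epsilon+\gamma)$. Since $n\ell\ge8$, Lemma D.3(b) gives
$$\max_\theta\mathbb E_\theta[\tau]\ge\frac{n\ell(\epsilon+\gamma)}{640\gamma^2}\gtrsim\frac{DS(\epsilon+\gamma)}{\gamma^2}.$$
The larger of the bounds in Steps 1 and 2 is at least their average. $\square$

## C Proof of Theorem 4.1

### C.1 Upper bound

Use the notation of Step 3 of Appendix A.2 with $\kappa=0$, so that $U_h=V_h^*$. Identity (8) and the first two bounds of Claim 5 hold from every start $(h,s)$.

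Let $t=\log(8SAH/\delta)$. By Lemma D.1 and Bernstein's inequality, (9) holds with $\psi\equiv1/N$ with probability at least $1-\delta$. Put $u'\equiv1280(S+t)/N$, which is at most $1/H$ for large $c_5$. Then Lemma A.1 applies. As in (10),
$$|\widetilde J(\xi)|\lesssim\sqrt{H\iota/N}+H\iota/N\lesssim\sqrt{H\iota/N}.$$

For the other term, let $\bar g(h,s,a)=\sum_{a'}\pi_h(a'\mid s)g(h,s,a')$. From any $(h,s)$, the costs $g$ and $\bar g$ have the same expected total under each kernel. Moreover,
$$J(\bar g\mid x)=\bar g(x)+P_x(V_{h+1}^*-V_{h+1}^\pi)\le2\bar\Delta_\pi.$$
If $\bar\Delta_\pi=0$, then $\bar g=0$. Otherwise apply Lemma A.1(b) to $c=\bar g/(2\bar\Delta_\pi)$. In both cases,
$$|J(g)-\widetilde J(g)|\le6\bar\Delta_\pi\sqrt{J(u')}\lesssim\bar\Delta_\pi\sqrt{H(S+\iota)/N}.$$
Since $\bar\Delta_\pi\le1$, the evaluation bound follows.

Now let $N$ be a large constant times $H(\iota+S(\epsilon+\gamma)^2)/\gamma^2$, which exceeds $c_5H(S+\iota)$. All errors for $\pi$ are then at most $\frac\gamma8\max\{1,\bar\Delta_\pi/(\epsilon+\gamma)\}$. In particular $\widehat V_h^*\ge V_h^*-\gamma/8$.

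A policy with $\bar\Delta_\pi>\epsilon+\gamma$ therefore has empirical every-state gap above $\epsilon+3\gamma/4$. A policy that is empirically optimal from every state cannot be of this kind, so $\widehat V_h^*\le V_h^*+\gamma/8$. Hence a policy with $\bar\Delta_\pi\le\epsilon$ has empirical gap at most $\epsilon+\gamma/4$. The threshold $\epsilon+\gamma/2$ separates the two cases. $\square$

### C.2 Lower bound

#### Step 0: The common structure

Keep $\ell$, the decision states, win, goal and dead from Appendix B. Goal pays $1/H$ at every step. At a decision state, any action other than 1 now leads to goal with probability $1-\epsilon$ and to dead otherwise.

Replace the initial state and tree by states $y_i',y_i$ for $i\in[\ell]$. From $y_i'$, action 1 leads to $y_i$. The other actions lead to $y_i$ with probability $1-p_0$ and to dead otherwise. At $y_i$, action $a$ stays with probability $1-1/H$, and otherwise moves according to the *exit law* of arm $(i,a)$.

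Suppose a policy repeats one action at $y_i$, and an exit leads it on to goal with probability $p$. Its value from $(h,y_i)$ is $pw_h$, where
$$w_h=H^{-2}\sum_{j\ge0}(1-1/H)^j(H-h-j-1)_+.$$
The numbers $w_h$ are nonincreasing in $h$. For $w=w_2$ we have $1\ge w\ge(H-2)(H-3)/(2eH^2)\ge1/8$.

#### Step 1: The logarithmic term

Let arm $(i,a)$ exit to win with probability $1/2-32\gamma\theta_{ia}$ and to dead otherwise. Here $\theta_{i1}=0$, and $\theta_{ia}\in\{0,1\}$ for $a\ge2$. Set $p_0=2\epsilon/w\le1/2$.

Consider the policy that plays 2 at $y_i'$, plays $a$ at $y_i$, and plays 1 elsewhere. If $\theta_{ia}=0$, its every-state gap is $wp_0/2=\epsilon$. If $\theta_{ia}=1$, its gap at $(1,y_i')$ is $\epsilon+32w(1-p_0)\gamma\ge\epsilon+2\gamma$. So a correct set determines $\theta$.

The relative entropy per query is $O(\gamma^2/H)$. Lemma D.3(a), with $\ell(A-1)$ unknown arms, gives $\max_\theta\mathbb E_\theta[\tau]\gtrsim SAH\log(SA/\delta)/\gamma^2$.

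#### Step 2: The term $S\epsilon^2$

Let $\alpha=128\gamma/\epsilon\le1$. Arm $(i,a)$ now exits to $(j,\zeta)$ with probability $(1+\alpha\zeta\theta_{iaj})/(2\ell)$, where $\theta_{iaj}\in\{\pm1\}$. Define $p_0\in[0,1/4]$ by
$$(1-p_0)\big(1-\epsilon(1-\alpha)/2\big)=1-\epsilon/w.$$
Consider the policy that plays 2 at $y_i'$ and at the states $(j,-\phi_j)$, plays $a$ at $y_i$, and plays 1 elsewhere. From every state except $y_i'$, it earns at least $1-\epsilon$ times the optimum, so its gap there is at most $\epsilon$.

At $y_i'$, its gap is largest at step 1, where it equals
$$\epsilon+w(1-p_0)\,\epsilon\alpha\,\frac{\operatorname{dist}(\phi,\theta_{ia})}{\ell}\ \ge\ \epsilon+\frac{8\gamma}{\ell}\operatorname{dist}(\phi,\theta_{ia}).$$
The left side is $\epsilon$ when $\phi=\theta_{ia}$. As in Appendix B, a correct set recovers the $\ell^2A$ signs with at most one eighth of them wrong.

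The relative entropy per query to the laws with $\alpha=0$ is at most $\alpha^2/H$. Lemma D.3(b) gives $\max_\theta\mathbb E_\theta[\tau]\ge\ell^2AH/(10\alpha^2)\gtrsim S^2AH\epsilon^2/\gamma^2$. Together with Step 1, this proves (b). $\square$

## D Technical Lemmas

**Lemma D.1.** *Let $\widehat p$ be the empirical law of $n$ independent draws from a law $p$ on $S$ points. For $t\ge0$, $\mathbb P\big(\rho(\widehat p,p)>(S+t)/n\big)\le e^{-t}$.*

*Proof.* Agrawal [20] proves that $\mathbb E\exp(\lambda\operatorname{KL}(\widehat p\|p))\le(1-\lambda/n)^{-(S-1)}$ for $0\le\lambda<n$. Take $\lambda=n/2$ and use $\rho\le\operatorname{KL}/2$. By Markov's inequality, the probability is at most $2^{S-1}e^{-S-t}$. $\square$

**Lemma D.2.** *Let $W_k\in[0,b]$ be adapted, with conditional means $\mu_k$. For $t\ge0$, each of the following holds with probability at least $1-e^{-t}$, simultaneously for all $j$:*
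$$\sum_{k\le j}W_k\le2\sum_{k\le j}\mu_k+bt,\qquad\sum_{k\le j}\mu_k\le2\sum_{k\le j}W_k+2bt.$$

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\exp(\sum_{k\le j}(W_k-2\mu_k)/b)$ and $\exp(\sum_{k\le j}(\mu_k/2-W_k)/b)$ are supermartingales. Apply Ville's inequality. $\square$

**Lemma D.3.** *Suppose that each of an algorithm's $\tau$ queries samples at most one arm, and that only the arm laws depend on a parameter $\theta$.*

*(a) Let $\theta\in\{0,1\}^n$. Suppose the law of arm $i$ depends only on $\theta_i$, and its two versions have relative entropy at most $I$ in both directions. If the algorithm outputs $\theta$ with probability at least $1-\delta$ for every $\theta$, then $\max_\theta\mathbb E_\theta[\tau]\ge n\log(n/\delta)/(4I)$.*

*(b) Let $\theta\in\{\pm1\}^b$ with $b\ge8$. Suppose each arm law has relative entropy at most $I$ to a reference law that does not depend on $\theta$. If the output is within Hamming distance $b/8$ of $\theta$ with probability at least $3/4$ for every $\theta$, then $\max_\theta\mathbb E_\theta[\tau]\ge b/(10I)$.*

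*Proof.* Let $T_i$ count the pulls of arm $i$, and let $\widehat\theta$ be the output. Consider arm laws $p_i$ and $p_i'$, and an event $E$ determined at stopping with $\mathbb P(E)\ge3/4$. The chain rule and data processing, as in [21, Lemma 1], give
$$\sum_i\mathbb E[T_i]\operatorname{KL}(p_i\|p_i')\ge\operatorname{kl}\big(\mathbb P(E),\mathbb P'(E)\big)\ge\tfrac34\log\frac1{\mathbb P'(E)}-\log2,\tag{14}$$
where $\operatorname{kl}$ is the binary relative entropy.

(a) Let $\theta^i$ be $\theta$ with coordinate $i$ flipped. Apply (14) to $\theta$, $\theta^i$ and $E=\{\widehat\theta=\theta\}$. Under any parameter, outputting each of its $n$ neighbors gives $n$ disjoint error events. So $\mathbb P_{\theta^i}(\widehat\theta=\theta)$ averages to at most $\delta/n$ over $\theta$ and $i$. By Jensen's inequality and $n/\delta\ge4$,
$$\frac In\max_\theta\mathbb E_\theta[\tau]\ge\tfrac34\log(n/\delta)-\log2\ge\tfrac14\log(n/\delta).$$

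(b) Apply (14) to $\theta$, the reference laws and $E=\{\operatorname{dist}(\widehat\theta,\theta)\le b/8\}$. By Hoeffding's inequality, the reference probability of $E$ averages to at most $e^{-9b/32}$ over uniform $\theta$. By Jensen's inequality,
$$I\max_\theta\mathbb E_\theta[\tau]\ge\frac{27b}{128}-\log2\ge\frac b{10}.\qquad\square$$
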